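# The Price of Sketching: Tight Exponential Bounds for Compressive k-Means, with or without Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive learning replaces a dataset by an average of features, which can be made differentially private by adding noise. We determine what this costs for k-means clustering when nothing is assumed on the data beyond boundedness. In high dimension, and for $k$ at least quasi-polynomial in $1/\alpha$, reaching excess risk $\alpha$ from a private sketch requires $\exp(\alpha^{-2+o(1)})$ records. This holds for every feature map, sketch size and noise distribution. Without noise, a sketch that works for all distributions needs as many entries. Random Fourier features with Laplace noise match both bounds as long as $\log(kd)=\alpha^{-o(1)}$, whereas unrestricted private algorithms need only polynomially many records. It follows that the exponent of $k$ in the known one-round locally private k-means protocols is essentially optimal. We obtain similar bounds for Gaussian mixture modeling.

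## 1 Introduction

A sketch is the average of a feature map over a dataset [13]. It is computed in one pass and can be merged across devices. Chatalic et al. [6] showed how to make it differentially private by adding noise, and computed the exact noise level for random Fourier features. Their evidence that the noisy sketch remains useful for clustering is empirical, and comes from data drawn from mixtures.

The existing learning guarantees [13, 14] contain a bias term, which measures the distance from the data to a mixture model and does not vanish as the dataset grows. This leaves a basic question open. Can some choice of features and noise make compressive k-means accurate on *all* data at polynomial cost?

The answer is no. For excess risk $\alpha$, the logarithm of the cost grows like $\alpha^{-2+o(1)}$, and Fourier features already achieve this exponent.

The main difficulty is that the learner has to output good centroids, but need not evaluate their risk. A perturbation of size $\beta$ usually changes the excess risk of a minimizer by only $\beta^2$, so a direct argument loses half of the exponent. We construct data for which every record is almost equidistant from many optimal centroids. A perturbation that no sketch can detect then breaks these ties at first order.

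**Summary of contributions.**

- We prove a **lower bound for all private sketches**, and the same bound on the **size of noiseless sketches** (Theorem 1).
- We give a **distribution-free guarantee for the mechanism of [6]**, applied after lifting the data to a sphere, with the same exponent (Theorem 2).
- We deduce bounds for **one-round local privacy** and **Gaussian mixture modeling** (Corollaries 1 and 2).

**Related work.** One-round locally private protocols reach approximation ratio $1+\alpha$ with an additive error proportional to $k^{O(\alpha^{-2}\log(1/\alpha))}$, using random projections and histograms [5, 7, 10]. The lower bounds we know of for private k-means are polynomial [10, 20] or computational [12]. An exponent $\alpha^{-2}$ is known to be necessary for a different problem, approximate near neighbor search [2].

Duality and moment matching have given lower bounds for other non-interactive private tasks [9, 11], and our hybrid argument is of the kind used in [8]. We use two deep results as black boxes: Sherstov's bound on the approximate degree of DNF formulas [19], which improves on [4], and dimension reduction for k-means [16]. Our geometry of ties is inspired by the vertex cover instances of [3] and by the Grassmann graph [15]. Its analysis uses the spreadness argument familiar from sunflower lemmas [1].

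**Paper outline.** Section 2 defines the setting. Section 3 states the results and reduces the lower bounds to one proposition, which is proved in Sections 4 and 5. Section 6 proves the upper bound and the corollaries.

## 2 Compressive Learning and Private Sketches

Records lie in the unit ball $\mathcal B$ of $\mathbb R^d$.

**Definition 1** (k-means task). For a distribution $\pi$ and a finite nonempty set $C$, let
$$\mathcal R(\pi,C)=\mathbf E_{x\sim\pi}\min_{c\in C}\|x-c\|^2,\qquad \mathcal R_k^*(\pi)=\inf_{|C|\le k}\mathcal R(\pi,C).$$
The set $C$ is *$\alpha$-optimal* for $\pi$ if $|C|\le k$ and $\mathcal R(\pi,C)\le\mathcal R_k^*(\pi)+\alpha$.

Projecting the centroids onto a ball that contains the data does not increase the risk. We use this without further comment.

**Definition 2** (Accurate feature map). A bounded measurable map $\Phi:\mathcal B\to\mathbb R^m$ is *$\alpha$-accurate* if some decoder maps $\mathbf E_\pi\Phi$ to an $\alpha$-optimal set for every distribution $\pi$ on $\mathcal B$.

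This is the uniform type of guarantee sought in [13, 14], without the bias term.

**Definition 3** (Private sketching mechanism). The $n$ records are split among one or several devices, independently of their values. Device $\ell$ releases
$$\xi_\ell+\sum_{i\text{ held by }\ell}\Phi_\ell(x_i,M_i).$$
The maps $\Phi_\ell$, and the laws of the noises $\xi_\ell$ and masks $M_i$, may depend on a public random variable $\Omega$. Given $\Omega$, all noises and masks are independent. All this randomness is independent of the data.

The mechanism is *$(\varepsilon,\delta)$-private* if, for each record $i$ and its device $\ell$, the law $R_i(x)$ of $(\Omega,\xi_\ell+\Phi_\ell(x,M_i))$ satisfies
$$R_i(x)(S)\le e^\varepsilon R_i(x')(S)+\delta\quad\text{for all }x,x'\text{ and measurable }S. \tag{1}$$
It is *$\alpha$-accurate* if, for every $\pi$, a decoder that sees $\Omega$ and the releases computed from $n$ i.i.d. records returns an $\alpha$-optimal set with probability at least $2/3$.

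Without masks, (1) is exactly bounded differential privacy, since the other records only translate the output. The subsampled mechanisms of [6] are covered too, because their guarantees hold for $n=1$. One record per device gives all one-round local protocols.

## 3 The Cost of Learning from a Sketch

**Theorem 1** (Lower bounds). *There is an absolute constant $C_0$ such that the following holds for every $\eta\in(0,1)$ and all $\alpha\le\alpha_0(\eta)$. Let $k\ge\exp(\log^4(1/\alpha))$ and $d\ge C_0\alpha^{-2}\log k$.*

*(a) Every $\alpha$-accurate feature map has $m\ge\exp(\alpha^{-2+\eta})$.*

*(b) Every $\alpha$-accurate $(\varepsilon,\delta)$-private sketching mechanism with $\delta\le1/(12n)$ has $n\ge\exp(\alpha^{-2+\eta})/(e^\varepsilon-1)$.*

**Theorem 2** (Upper bounds). *Let $k\ge2$ and $\alpha,\varepsilon\in(0,1]$. For some $m=d\,k^{O(\alpha^{-2})}$, the map formed by $m$ Gaussian random Fourier features of $(x,\sqrt{1-\|x\|^2})$ is $\alpha$-accurate with probability at least $2/3$. With Laplace noise, it gives an $\alpha$-accurate $(\varepsilon,0)$-private mechanism for $n\ge d\,k^{O(\alpha^{-2})}/\varepsilon$.*

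Table 1 compares these bounds with the exponential mechanism [17], run on a net of all sets of $k$ centroids.

| Setting | Resource | Cost |
|---|---|---|
| Noiseless sketch | entries | $\exp(\alpha^{-2\pm o(1)})$ |
| Private sketch | records | $\exp(\alpha^{-2\pm o(1)})$ |
| Unrestricted private algorithm | records | $O(kd\,\alpha^{-2}\log(1/\alpha))$ |

Table 1: Cost of excess risk $\alpha$, for $\varepsilon=1$ and $k,d$ as in Theorem 1 with $\log(kd)=\alpha^{-o(1)}$.

Both lower bounds follow from one construction.

**Proposition 1.** *Under the assumptions of Theorem 1, there is a random pair $(\pi_0,\pi_1)$ of distributions on $\mathcal B$ such that:*

*(i) no set is $3\alpha$-optimal for both $\pi_0$ and $\pi_1$;*

*(ii) every measurable $\varphi:\mathcal B\to[-1,1]$ satisfies $\mathbf E\left|\int\varphi\,d(\pi_1-\pi_0)\right|\le\exp(-\alpha^{-2+\eta})$.*

*Proof of Theorem 1.* Apply Proposition 1 with $\eta/2$, and let $\tau=\exp(-\alpha^{-2+\eta/2})$.

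(a) Append the constant feature $1$ to $\Phi$. Choose a basis $\Phi(x_1),\dots,\Phi(x_{m'})$ of the span of $\Phi(\mathcal B)$ whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, $\Phi(x)=\sum_j\varphi_j(x)\Phi(x_j)$ with $|\varphi_j|\le2$.

Let $e_j=\int\varphi_j\,d(\pi_1-\pi_0)$. By (ii), some realization of the pair has $\sum_j|e_j|\le2(m+1)\tau$. The measures
$$\pi_1+\sum_j e_j^-\delta_{x_j}\qquad\text{and}\qquad\pi_0+\sum_je_j^+\delta_{x_j}$$
have the same sketch, hence the same mass. After normalization they therefore share an $\alpha$-optimal set. The loss lies in $[0,4]$, so this set is $(\alpha+16(m+1)\tau)$-optimal for both $\pi_0$ and $\pi_1$. By (i), $m+1\ge\alpha/(8\tau)$, which gives the claim for small $\alpha$.

(b) Fix $i$. Let $r_x$ be the density of the absolutely continuous part of $R_i(x)$ with respect to $R_i(0)$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. By (1), the measures $R_i(x)$ and $r_xR_i(0)$ are at $L^1$ distance at most $2\delta$. For each output $o$, apply (ii) to $x\mapsto(r_x(o)-1)/(e^\varepsilon-1)$. Integrating over $o$ gives
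$$\mathbf E\,\mathrm{TV}(R_i\pi_0,R_i\pi_1)\le(e^\varepsilon-1)\tau/2+2\delta .$$

Now change the law of the records from $\pi_0$ to $\pi_1$, one record at a time. At step $i$, the whole release can be generated from the output of $R_i$ without access to $x_i$. So the expected total variation distance between the two releases is at most $n(e^\varepsilon-1)\tau/2+1/6$. By (i) and accuracy, this distance is always at least $1/3$. Hence $n\ge1/(3\tau(e^\varepsilon-1))$. □

## 4 Matching Moments with Incompatible Centroids

Fix $\eta_0\in(0,1/50)$. In this section and the next, constants may depend on $\eta_0$, and a size parameter $s$ tends to infinity.

We first replace the constraint $|C|\le k$ by a price $\lambda$ per centroid:
$$V_\lambda(\pi)=\min_{j\ge1}\big(\mathcal R_j^*(\pi)+\lambda j\big).$$
We build two distributions that share their moments up to degree about $s^{1-\eta_0}$, but have no common solution within about $s^{-1/2}$ of optimal.

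### 4.1 Scores that polynomials cannot compare

Take integers $w\ge2$, $h=4w$ and $N$, and a set $\mathcal T\subseteq[N]^w$. Consider the complete $w$-ary tree of depth $h$. It has $W=w^h$ leaves. Put $s=N^h$.

A *labeling* gives an index in $[N]$ to each non-root node, and a sign $\sigma_v$ to each leaf $v$. It is a *certificate* if the indices of the children of every internal node form a tuple of $\mathcal T$. Let $\mathcal J$ be the set of certificates. For $j\in\mathcal J$, let $I_j(v)\in[N]^h$ list the indices on the path to the leaf $v$.

A string $z\in\{0,1\}^{[N]^h}$ is *accepted* if some certificate $j$ has $z_{I_j(v)}=1$ for all leaves $v$.

**Lemma 1.** *There is a constant $w$ such that, for every large multiple $N$ of $4$, there are a nonempty set $\mathcal T$ and distributions $\nu_0,\nu_1$ of strings with the following properties. They agree on all polynomials of degree less than some integer $D\ge cs^{1-\eta_0}$. A string is accepted with probability $o(1)$ under $\nu_0$, and $1-o(1)$ under $\nu_1$.*

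The proof is in Appendix A.

Draw $z\sim\nu_b$. For each leaf $v$ and each $I\in[N]^h$, let $Y_{v,I}=\pm z_I$, with independent uniform signs. The *score* of a certificate $j$ with signs $\sigma_v$ is
$$L_j=\sum_v\sigma_vY_{v,I_j(v)} .$$
Each score has mean zero and lies in $[-W,W]$. The maximal score is $W$ if $z$ is accepted, and lies in $[0,W-1]$ otherwise. Writing $\bar L_b=\mathbf E\max_jL_j$, we get
$$\bar L_1\ge W-o(1),\qquad \bar L_0\le W-1+o(1). \tag{2}$$

### 4.2 Certificates as tied subspaces

Let $r$ be the number of non-root nodes plus the number of leaves. It is a constant. Put $\beta=2^{-r}(Ws)^{-1/2}$.

**Lemma 2.** *For some $t=O(\log s)$, there are a probability vector $p$ on $\mathbb F_2^t$ with entries at least $2^{-t-1}$, and distinct subspaces $(F_j)_{j\in\mathcal J}$ of codimension $r$, with the following properties.*

*(i) All $F_j$ have the same mass $p(F_j)=p^*\ge2^{-r}$. Every other subspace of codimension at least $r$ has mass at most $p^*-\gamma$, where $cs^{-1/4}\le\gamma\le2^{-r-4}$.*

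*(ii) There is a linear map $B$ of operator norm at most $(Ws)^{-1/2}$ such that $2\langle BY,\sqrt p\,\mathbf 1_{F_j}\rangle=\beta L_j$ for all $Y$ and $j$.*

*Proof.* Create $r$ groups of vertices: one with $N$ vertices for each non-root node, and one with two vertices for the sign of each leaf. A labeling is a choice of one vertex per group.

Assign greedily to each vertex a vector of $\mathbb F_2^t$, so that any $2r$ of these vectors are linearly independent. This is possible with $t=O(\log N)$. For a set $S$ of at most $r$ vertices, let $[S]$ be the sum of their vectors. The map $S\mapsto[S]$ is injective.

Put $A=2^r$. Starting from zero, define a weight $\mathrm{wt}$ on $\mathbb F_2^t$ by adding to $\mathrm{wt}([S])$:

- $A^2$ if $S$ is a single vertex;
- $A$ if $S$ consists of two vertices from different groups;
- $1$ if $S$ labels the children of an internal node by a tuple of $\mathcal T$.

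An $r$-dimensional subspace $E$ has total weight $A^2n_1+An_2+n_3$, where $n_1,n_2,n_3<A$ count its points of the three kinds. The weight is therefore maximized lexicographically.

We have $n_1\le r$, with equality exactly when $E$ is spanned by a set $S_E$ of $r$ vertices. In that case $[S]\in E$ if and only if $S\subseteq S_E$. Then $n_2$ is maximal exactly when $S_E$ is a labeling, and among labelings $n_3$ is maximal exactly for certificates. So the heaviest subspaces are the spans $E_j$ of the certificates, and all others weigh at least $1$ less.

Let $\chi_y(u)=(-1)^{y\cdot u}$ and $\gamma_0=1/(2\sum_y\mathrm{wt}(y))$. Then $cN^{-w}\le\gamma_0\le1/16$, and $N^{-w}=s^{-1/4}$. Define
$$p(u)=2^{-t}\Big(1+\gamma_0\sum_y\mathrm{wt}(y)\chi_y(u)\Big),\qquad F_j=E_j^\perp,\qquad\gamma=2^{-r}\gamma_0 .$$
The entries of $p$ sum to $1$ and lie between $\frac12 2^{-t}$ and $\frac32 2^{-t}$. If $\dim E=r$, then $p(E^\perp)=2^{-r}(1+\gamma_0\mathrm{wt}(E))$. A subspace of larger codimension has mass at most $\frac342^{-r}$. This proves (i).

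Let $S(v,I,\sigma)$ be the set of $h+1\le r$ vertices that labels the path to $v$ by $I$ and gives $v$ the sign $\sigma$. Define
$$(BY)(u)=\frac{2^{-t}}{2\sqrt{Ws\,p(u)}}\sum_{v,I,\sigma}\sigma\,Y_{v,I}\,\chi_{[S(v,I,\sigma)]}(u).$$
These characters are distinct, so Parseval's identity gives $\|BY\|^2\le\|Y\|^2/(Ws)$. The sum of $\chi_{[S]}$ over $F_j$ is $2^{t-r}$ if $S$ is contained in the certificate $j$, and $0$ otherwise. This proves (ii). □

### 4.3 The distributions and their best centroids

Put $\zeta=s^{-3/4}$ and $\Lambda=16/\zeta^2$. For large $s$ we have $\zeta\ll\beta\ll\gamma$. Choose $Q=2^q$ so that
$$\kappa:=\Lambda^t/Q\in\Big(\frac{\zeta}{32|\mathcal J|},\frac{\zeta}{16|\mathcal J|}\Big],$$
and put $K=Q^{t-r}$. Since $|\mathcal J|\le N^r$, we have $\log(1/\kappa)=O(\log s)$ and $\log(Q^t)=O(\log^3s)$.

Each linear map $a:\mathbb F_2^t\to\mathbb F_2^q$ defines an isometry $U_a:\mathbb R^{\mathbb F_2^t}\to\mathbb R^{\mathbb F_2^t\times\mathbb F_2^q}$, which moves the coordinate $u$ to $(u,a(u))$. Let $\mu_b$ be the law of
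$$x=U_a(\sqrt p+BY),$$
where $a$ is uniform and independent of $Y$, and $z\sim\nu_b$. Then $\|x\|\le2$. Given $a$ and the signs, $x$ is affine in $z$. So $\mu_0$ and $\mu_1$ agree on all polynomials of degree less than $D$.

Define the *gain* $\Gamma(x,c)=2\langle x,c\rangle-\|c\|^2=\|x\|^2-\|x-c\|^2$. The *ideal centroids* are the points $c_{a,j}=U_a(\sqrt p\,\mathbf 1_{F_j})$. By Lemma 2,
$$\Gamma(x,c_{a,j})=p^*+\beta L_j. \tag{3}$$

The point $c_{a,j}$ depends on $a$ only through its restriction to $F_j$. For fixed $j$ it takes $K$ values, each with probability $1/K$.

If $c_{a,j}\ne c_{a',j'}$, then $\{u\in F_j\cap F_{j'}:a(u)=a'(u)\}$ is a proper subspace of $F_j$. It misses at least half of $F_j$, so distinct ideal centroids are at squared distance at least $2^{-r-2}\ge4\gamma$.

The next lemma shows that any other centroid beats the ideal ones on only a negligible set of records.

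**Lemma 3** (Rigidity). *Let $\|c\|\le2$, and let $c^\circ$ be a nearest ideal centroid, with certificate $j$. Under either $\mu_b$, outside an event of probability at most $2\kappa/K$,*
$$\Gamma(x,c)\le\begin{cases}p^*+\beta L_j+2\zeta&\text{if }c_{a,j}=c^\circ,\\ p^*-\gamma/4&\text{otherwise.}\end{cases}$$

*Proof.* Write $\Gamma_a=\Gamma(U_a\sqrt p,c)$. Call $a$ *regular* if one of the following holds:

1. $\Gamma_a\le p^*-\gamma/2$;
2. $c_{a,j}=c^\circ$ and $\Gamma_a\le p^*-\|c-c^\circ\|^2+\zeta$.

*Irregular maps are rare.* Suppose that the set $\mathcal S$ of irregular maps has probability greater than $\kappa/K$, that is, $|\mathcal S|>\kappa Q^r$. Choose a subspace $F$ of maximal dimension such that at least $|\mathcal S|\Lambda^{-\dim F}$ maps of $\mathcal S$ have the same restriction to $F$. Let $\mathcal S'$ be the set of these maps. Then
$$Q^{t-\dim F}\ge|\mathcal S'|>\kappa Q^r\Lambda^{-t}=Q^{r-1},$$
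so $F$ has codimension at least $r$.

The vector $\bar c=U_a(\sqrt p\,\mathbf 1_F)$ is the same for all $a\in\mathcal S'$. For $u\notin F$, maximality shows that each value of $a(u)$ is taken by less than a fraction $1/\Lambda$ of $\mathcal S'$. Hence the mean of $U_a\sqrt p$ over $\mathcal S'$ is within $\Lambda^{-1/2}=\zeta/4$ of $\bar c$. The gain is affine in its first argument, so
$$\frac1{|\mathcal S'|}\sum_{a\in\mathcal S'}\Gamma_a\le p(F)-\|c-\bar c\|^2+\zeta. \tag{4}$$

The left side exceeds $p^*-\gamma/2$, because condition 1 fails on $\mathcal S'$. By Lemma 2(i), $F$ is the subspace of a certificate. So $\bar c$ is ideal and $\|c-\bar c\|^2<\gamma$. Then $\|\bar c-c^\circ\|^2<4\gamma$, which forces $\bar c=c^\circ$. Now (4) shows that some $a\in\mathcal S'$ satisfies condition 2, a contradiction.

*The perturbation is controlled.* Fix a regular $a$. We have $\Gamma(x,c)=\Gamma_a+2\langle BY,U_a^Tc\rangle$. Hoeffding's inequality for the signs of $Y$ gives, for every vector $e$ and every $y>0$,
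$$\mathbb P[\langle BY,e\rangle>y]\le\exp\big(-sy^2/(2\|e\|^2)\big).$$

Under condition 1, this yields $\Gamma(x,c)\le p^*-\gamma/4$ except with probability $\exp(-s\gamma^2/512)$. This implies both cases of the lemma, since $\gamma/4\ge W\beta$.

Under condition 2, put $e=U_a^T(c-c^\circ)$, so that $\|e\|\le\|c-c^\circ\|$. Then
$$\Gamma(x,c)\le p^*+\beta L_j+\zeta+2\langle BY,e\rangle-\|e\|^2 .$$
Since $(\zeta+\|e\|^2)^2\ge4\zeta\|e\|^2$, the last two terms together exceed $\zeta$ with probability at most $\exp(-s\zeta/2)$.

Both failure probabilities are smaller than $\kappa/K=\exp(-O(\log^3s))$. □

### 4.4 A price at which no solution is shared

Put $\theta=\frac12-\frac1{8W}$, and define
$$\Delta_\lambda(\mu_0,\mu_1)=V_\lambda\big(\theta\mu_1+(1-\theta)\mu_0\big)-\theta V_\lambda(\mu_1)-(1-\theta)V_\lambda(\mu_0).$$
This is the smallest weighted average of the two excess costs that a single set of centroids can achieve.

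**Lemma 4.** *For some $\lambda\in[\exp(-O(\log^3s)),1]$, we have $\Delta_\lambda(\mu_0,\mu_1)\ge c/(\sqrt s\log s)$.*

*Proof.* Let
$$P_b(\lambda)=\mathbf E_{\mu_b}\|x\|^2-V_\lambda(\mu_b)+\lambda K=\sup_C\Big(\mathbf E_{\mu_b}\max_{c\in C}\Gamma(x,c)-\lambda|C|\Big)+\lambda K .$$
For any random variable $T$ we have $\max_{c\in C}\Gamma\le T+\sum_{c\in C}(\Gamma-T)_+$. Therefore
$$\sup_{\|c\|\le2}\mathbf E(\Gamma(x,c)-T)_+\le\lambda\quad\Longrightarrow\quad P_b(\lambda)\le\mathbf ET+\lambda K. \tag{5}$$
If $T\ge0$, the exceptional event of Lemma 3 contributes at most $\lambda_0:=8\kappa/K$ to the expectation on the left, because $\Gamma\le4$.

*Low prices.* Let $\lambda\in[\lambda_0,2\lambda_0]$. By Lemma 3, (5) applies with $T=p^*+\beta\max_jL_j+2\zeta$. Conversely, buying all ideal centroids costs $\lambda K|\mathcal J|\le\zeta$. With (3), we get
$$|P_b(\lambda)-p^*-\beta\bar L_b|\le3\zeta. \tag{6}$$

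*High prices.* Let $\lambda K\in[2W\beta,8W\beta]$, and take $T=p^*-\lambda K+3\zeta$. Outside the exceptional event, $(\Gamma-T)_+$ vanishes unless $c_{a,j}=c^\circ$. In that case it is at most $\lambda K-\zeta+\beta L_j$, which is nonnegative. The score $L_j$ is centered and independent of $a$, so
$$\mathbf E(\Gamma-T)_+\le(\lambda K-\zeta)/K+\lambda_0\le\lambda,$$
and (5) applies. Conversely, the $K$ ideal centroids of any one certificate have mean gain at least $p^*$. Hence
$$|P_b(\lambda)-p^*|\le3\zeta. \tag{7}$$

*Intermediate prices.* Let $\lambda_i=\lambda_0((1-\theta)/\theta)^i$. The ratio lies in $(1,2)$, and $\lambda_i=\theta\lambda_{i+1}+(1-\theta)\lambda_{i-1}$. Splitting the price in this way gives
$$V_{\lambda_i}\big(\theta\mu_1+(1-\theta)\mu_0\big)\ge\theta V_{\lambda_{i+1}}(\mu_1)+(1-\theta)V_{\lambda_{i-1}}(\mu_0).$$
The terms linear in $\lambda$ cancel, and we obtain
$$\Delta_{\lambda_i}\ge\theta\big[P_1(\lambda_i)-P_1(\lambda_{i+1})\big]-(1-\theta)\big[P_0(\lambda_{i-1})-P_0(\lambda_i)\big].$$

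Let $i^*=O(\log s)$ be the first index with $\lambda_{i^*}K\ge2W\beta$. Then $\lambda_0,\lambda_1$ are low prices and $\lambda_{i^*},\lambda_{i^*+1}$ are high prices. The sum telescopes, and (6), (7) and (2) give
$$\sum_{i=1}^{i^*}\Delta_{\lambda_i}\ge\beta\big(\theta\bar L_1-(1-\theta)\bar L_0\big)-6\zeta\ge\beta\big(\tfrac14-o(1)\big).$$
One of the $i^*$ terms is therefore at least $\beta/(5i^*)$. □

## 5 Hiding the Distributions from Every Sketch

### 5.1 Projection, smoothing and a secret translation

We use the following result [16, Theorem 1.3]. Let $\Pi$ be a matrix with $d_1$ rows and i.i.d. $\mathcal N(0,1/d_1)$ entries, where $\iota\in(0,1/4)$ and $d_1\ge C\iota^{-2}\log(k_0/\iota)$. For any finite point set, with probability at least $0.9$, $\Pi$ preserves the k-means cost of all partitions into at most $k_0$ parts within a factor $1\pm\iota$. By approximation, the same holds for the values $\mathcal R_j^*$, $j\le k_0$, of a finitely supported distribution.

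**Lemma 5.** *Let $d_1=\lceil s\log^6s\rceil$. There are a price $\lambda\in[\exp(-O(\log^3s)),1]$ and a random pair $(\mu_0',\mu_1')$ of distributions on the unit ball of $\mathbb R^{d_1}$ such that $\Delta_\lambda(\mu_0',\mu_1')\ge s^{-1/2-9\eta_0}$ always holds, and*
$$\mathbf E\Big|\int\varphi\,d(\mu_1'-\mu_0')\Big|\le\exp(-s^{1-3\eta_0}/2)\quad\text{whenever }|\varphi|\le1 .$$

*Proof.* Start from the pair and price of Lemma 4. For data in a ball of radius $8$, the minimum defining $V_\lambda$ uses at most $k_0=\lceil65/\lambda\rceil$ centroids. Note that $\log k_0=O(\log^3s)$.

*Projection.* Apply the result above to $\mu_0$, $\mu_1$ and their mixture, with $\iota=s^{-1/2}\log^{-5/4}s$. The three values of $V_\lambda$ change by $O(\iota)$, which is negligible compared with $\Delta_\lambda$.

The data lie in $Q^t$ subspaces of dimension at most $Ws+1\le d_1$. On each of them, $\Pi$ has norm at most $3$ except with probability $e^{-d_1/2}$. We can thus fix $\Pi$ so that, in addition, all projected records have norm at most $6$. Moments of degree less than $D$ still agree.

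*Smoothing.* Add to each record an independent vector $Z\sim\mathcal N(0,I/d_1)$, conditioned on $\|Z\|\le2$. The conditioning removes probability at most $e^{-d_1/2}$. For a set $C$ of at most $k_0$ centroids of norm at most $8$, the risk increases by $\mathbf E\|Z\|^2$, up to an error
$$2\,\mathbf E\max_{c\in C}|\langle Z,c\rangle|=O\big(\sqrt{\log(k_0)/d_1}\big)=O(\iota).$$
The common term cancels in $\Delta_\lambda$, which remains at least $c/(\sqrt s\log s)$.

Let $\rho$ be the difference of the two smoothed distributions, and $\hat\rho(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}d\rho(x)$. If $\|\omega\|\le D/33$, Taylor's formula and moment matching give
$$|\hat\rho(\omega)|\le2(6\|\omega\|)^D/D!\le2^{1-D}.$$
Otherwise, the smoothing gives $|\hat\rho(\omega)|\le2e^{-(D/33)^2/(2d_1)}+4e^{-d_1/2}$. Hence $\|\hat\rho\|_\infty\le\exp(-s^{1-3\eta_0})$.

*Translation.* Translate both distributions by the same vector $G$, uniform in the ball of radius $\varrho=s^{4\eta_0}$. This leaves $\Delta_\lambda$ unchanged. Only the values of $\varphi$ on the ball of radius $\varrho+8$ matter, so we may set $\varphi=0$ elsewhere. Plancherel's theorem, divided by the volume of the ball of radius $\varrho$, gives
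$$\mathbf E_G\Big|\int\varphi(x+G)\,d\rho(x)\Big|^2\le\|\hat\rho\|_\infty^2\,(1+8/\varrho)^{d_1}\le\exp(-s^{1-3\eta_0}).$$

Finally, divide the records by $\varrho+8$ and the price by $(\varrho+8)^2$. This divides $\Delta_\lambda$ by $(\varrho+8)^2$. □

### 5.2 From a price to a number of centroids

**Lemma 6.** *Let $\lambda\le1$, $k\ge4/\lambda$ and $\alpha\le1/100$. There is an affine map $\mu\mapsto\mu^+$, from distributions on the unit ball of $\mathbb R^{d_1}$ to distributions on the unit ball in dimension $d_1+O(\alpha^{-2}\log k)$, with the following properties. It is given by a Markov kernel, and for some $J\le1089$ independent of $\mu$,*
$$|J\,\mathcal R_k^*(\mu^+)-V_\lambda(\mu)|\le8\alpha .$$
*The constant in $O(\cdot)$ is absolute.*

*Proof.* Take unit vectors $u_0,\dots,u_k$ in dimension $O(\alpha^{-2}\log k)$, with pairwise inner products in $[-\alpha,\alpha]$. Random sign vectors have this property. Let $g=\lfloor\lambda k/4\rfloor\ge\lambda k/8$. Form a measure with the following groups:

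- For $1\le i\le g$, group $i$ is a copy of $\mu$ of mass $1/g$, placed at the points $(x,0,10u_i)$.
- Group $0$ has mass $\lambda/g$ at each of the points $(0,u_l,10u_0)$, $1\le l\le k$.

The total mass is $1+\lambda k/g\le9$. Group $i$ lies within distance $1$ of $o_i=(0,0,10u_i)$, and the points $o_i$ are at least $14$ apart.

The cost of an unweighted cluster $S$ is $\frac1{2|S|}\sum_{x,y\in S}\|x-y\|^2$. So the optimal cost of group $0$ with $k'\in[1,k]$ centroids lies in $(1\pm\alpha)(k-k')\lambda/g$.

For the lower bound, assign each of the $k$ centroids to a nearest $o_i$, and let $k_i$ be the number assigned to $o_i$. Centroids assigned elsewhere are at distance at least $6$ from group $i$. After projection onto the unit ball around $o_i$, those assigned to $o_i$ are within distance $2$ of the whole group.

Thus group $i\ge1$ costs at least $(V_\lambda(\mu)-\lambda k_i)/g$. This also holds when $k_i=0$, since $V_\lambda(\mu)\le2$. Likewise, group $0$ costs at least $(1-\alpha)(k-k_0)\lambda/g$. The sum is at least $V_\lambda(\mu)-8\alpha$.

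For the upper bound, let $j\le2/\lambda$ attain $V_\lambda(\mu)$. Give $j$ centroids to each copy of $\mu$, and the remaining $k-gj\ge k/2$ to group $0$. The cost is at most $V_\lambda(\mu)+2\alpha$.

To conclude, normalize the mass and divide all points by $11$. □

*Proof of Proposition 1.* Take $\eta_0=\eta/50$, and the largest admissible $s$ with $s^{-1/2-9\eta_0}\ge4000\alpha$. Then $s=\Theta(\alpha^{-2/(1+18\eta_0)})$. For small $\alpha$, the parameters of Lemma 5 satisfy
$$d_1\le\alpha^{-2},\qquad 4/\lambda\le\exp(\log^4(1/\alpha))\le k,\qquad s^{1-3\eta_0}/2\ge\alpha^{-2+\eta}.$$

Let $\pi_b=(\mu_b')^+$, embedded in $\mathbb R^d$. A Markov kernel pulls a function bounded by $1$ back to a function bounded by $1$, so (ii) follows from Lemma 5.

For any set of at most $k$ centroids, the $\theta$-weighted average of its two excess risks is at least
$$\mathcal R_k^*\big(\theta\pi_1+(1-\theta)\pi_0\big)-\theta\mathcal R_k^*(\pi_1)-(1-\theta)\mathcal R_k^*(\pi_0)\ge\frac{4000\alpha-16\alpha}{1089}>3\alpha .$$
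This proves (i). □

## 6 Utility Guarantees for Random Fourier Features

### 6.1 The matching upper bound

*Proof of Theorem 2.* Up to a term independent of the parameters, the k-means loss has the form
$$f(x)=F(\langle x,c_1\rangle,\dots,\langle x,c_k\rangle),\qquad\|c_j\|\le1,\quad F\text{ is 2-Lipschitz for }\|\cdot\|_\infty. \tag{8}$$
We use only this form. Identify each record with its lift to the unit sphere of $\mathbb R^{d+1}$, and pad the $c_j$ with a zero. Put
$$\tau=\frac{\alpha}{32\sqrt{\log2k}},\qquad H=e^{1/(2\tau^2)}=(2k)^{512/\alpha^2}.$$
For a signed measure $\rho$ on the sphere, let $\|\rho\|_\tau^2=\iint e^{-\|x-y\|^2/(2\tau^2)}d\rho(x)d\rho(y)$.

*The kernel norm controls the risk.* Let $Z$ be standard Gaussian and $\bar f=f-f(0)$. Since $\mathbf E\max_j\langle Z,c_j\rangle^2\le4\log2k$, we have
$$\|\bar f(\tau Z)\|_{L^2}\le\alpha/8,\qquad|\mathbf E\bar f(x+\tau Z)-\bar f(x)|\le\alpha/8 .$$
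On the sphere, a change of Gaussian measure gives $\mathbf E\bar f(x+\tau Z)=\mathbf E[\bar f(\tau Z)e^{\langle Z,x\rangle/\tau}]/H$. Moreover,
$$\mathbf E\Big(\frac1H\int e^{\langle Z,x\rangle/\tau}d\rho(x)\Big)^2=\iint e^{\langle x,y\rangle/\tau^2}d\rho\,d\rho=H^2\|\rho\|_\tau^2 .$$
By the Cauchy–Schwarz inequality, any two distributions $\pi,\nu$ satisfy
$$\Big|\int f\,d(\pi-\nu)\Big|\le\frac\alpha4+\frac\alpha8H\|\pi-\nu\|_\tau .$$
So a risk minimizer for $\nu$ is $\alpha$-optimal for $\pi$ as soon as $\|\pi-\nu\|_\tau\le2/H$.

*The sketch controls the kernel norm.* Following [18], draw $\omega_1,\dots,\omega_m\sim\mathcal N(0,\tau^{-2}I)$ and let $\Phi(x)=(e^{\mathrm i\langle\omega_j,x\rangle})_{j\le m}$. Define
$$\mathcal E=\sup_{\|u\|\le2}\Big|\frac1m\sum_j\cos\langle\omega_j,u\rangle-e^{-\|u\|^2/(2\tau^2)}\Big| .$$
Symmetrization and contraction give $\mathbf E\,\mathcal E\le8\sqrt{d+1}/(\tau\sqrt m)$.

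Given a sketch $\mathbf s$, the decoder picks a distribution $\nu$ on the lifted ball that minimizes $\|\mathbf E_\nu\Phi-\mathbf s\|$. It returns a risk minimizer for $\nu$. Then
$$\|\pi-\nu\|_\tau^2\le\frac4m\|\mathbf s-\mathbf E_\pi\Phi\|^2+4\mathcal E .$$

For the exact sketch, the first term vanishes for all $\pi$. For the private sketch, complex Laplace noise of scale $2\sqrt2m/\varepsilon$ is added to the sum of features, which gives $(\varepsilon,0)$-privacy [6]. After division by $n$, the first term has expectation at most $4/n+128m^2/(\varepsilon n)^2$.

Take $m=\lceil CdH^4/\tau^2\rceil$ and $n\ge CmH/\varepsilon$, for a large absolute constant $C$. The right side then has expectation at most $H^{-2}$. Markov's inequality proves both claims. □

### 6.2 Local privacy and Gaussian modeling

**Corollary 1.** *Suppose that, for all $\alpha,d,n$ and $k\ge2$, a one-round local protocol with $(\varepsilon,\delta)=(1,0)$ has the following guarantee. On every dataset in $\mathcal B$, with probability $0.9$, it returns $k$ centroids whose sum of squared errors is at most*
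$$(1+\alpha)\,\mathrm{OPT}+k^{f(\alpha)}(d\log n)^{O(1)}\sqrt n,$$
*with an absolute constant in $O(1)$. Then $f(\alpha)\ge\alpha^{-2+o(1)}$.*

The exponent $O(\alpha^{-2}\log(1/\alpha))$ of [5, 7, 10] is thus optimal up to a factor $\alpha^{-o(1)}$, even with unbounded computation.

*Proof.* Take the smallest $k$ and $d$ allowed by Theorem 1, so that $d\le k$. Take $n=\lceil k^{C(1+f(\alpha))}\rceil$ for a large constant $C$. The additive error is at most $\alpha n$, and $\mathrm{OPT}\le n$. By Hoeffding's inequality on a net, all empirical risks are within $\alpha$ of the true risks with probability $0.9$. The protocol is therefore $4\alpha$-accurate. Theorem 1(b) gives $(1+f(\alpha))\log k\ge\alpha^{-2+o(1)}$. □

**Corollary 2.** *Consider fitting a mixture of $k$ Gaussians with covariance $\sigma^2I$ to an arbitrary distribution on $\mathcal B$, with expected log-likelihood within $1$ of the optimum. Let $\sigma\to0$, $k\ge\exp(\log^4(\sigma^{-2}))$, $d\ge C_0\sigma^{-4}\log k$ and $\log(kd)=\sigma^{-o(1)}$. The optimal size of a noiseless sketch is $\exp(\sigma^{-4\pm o(1)})$, and so is the optimal number of records for a $(1,0)$-private sketch.*

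*Proof.* Up to an additive constant, $2\sigma^2$ times the loss is $-2\sigma^2\log\sum_jw_je^{-\|x-c_j\|^2/(2\sigma^2)}$, where the $w_j$ are the mixture weights. This is always at least the k-means loss, and exceeds it by at most $2\sigma^2\log k$ for uniform weights. The means of a good mixture are therefore $2\sigma^2(1+\log k)$-optimal, and Theorem 1 applies.

After subtracting $\|x\|^2$, the same loss has the form (8). The proof of Theorem 2 applies with $\alpha=2\sigma^2$. □

## 7 Discussion and Perspectives

**Assumptions on the data are necessary.** No choice of features, frequencies or noise removes the bias term of compressive k-means at polynomial cost. A guarantee for the small sketches used in [6] must either restrict the data or give up a vanishing excess risk.

**Limitations.** The bounds match up to the term $o(1)$, and only when $\exp(\log^4(1/\alpha))\le k\le\exp(\alpha^{-o(1)})$. For larger $k$, the lower bound still holds but does not grow with $k$. For smaller $k$ we prove no lower bound. The decoder of Theorem 2 is not claimed to be efficient.

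**Open challenges.** The lower bound uses the fact that the features are fixed before any release. Iterative methods, such as private versions of Lloyd's algorithm, choose each sketch after seeing the previous ones. How much this adaptivity can save remains open.

## A Proof of Lemma 1

We use the large-error form of Sherstov's theorem [19]: for all constants $\eta_0>0$ and $C\ge1$, there are DNF formulas $f:\{0,1\}^{N_0}\to\{0,1\}$ of constant width, one for each $N_0$, such that every real polynomial within $\frac12-N_0^{-C}$ of $f$ at all points has degree $\Omega(N_0^{1-\eta_0})$.

Such a formula may have too many terms for the margin $\gamma$ in Lemma 2. We therefore compose a small formula with itself, using the standard block composition of dual witnesses (see [4]).

*The base formula.* Take $C=2$ and $N_0=N/4$. Linear programming duality gives a function $\psi$ with $\|\psi\|_1=1$ and $\sum\psi f\ge\frac12-N_0^{-2}$, orthogonal to all polynomials of degree less than an integer $D_0=\Omega(N_0^{1-\eta_0})$. Then $\psi_1=2\psi^+$ and $\psi_0=2\psi^-$ are probability distributions that agree on these polynomials, and $\psi_b(f\ne b)\le e:=2N_0^{-2}$.

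Encode each input by $N$ bits, namely two copies of each literal. In each term of $f$, replace every literal by both of its copies. This gives a monotone DNF formula $g$. Repeating entries if needed, write its terms as a set $\mathcal T\subseteq[N]^w$, with $w\ge2$ constant.

*Composition.* Let $g^{(0)}$ be the identity on one bit, and let $g^{(l)}=g(g^{(l-1)},\dots,g^{(l-1)})$ on $N$ disjoint blocks. By induction on the depth, a string $z$ is accepted if and only if $g^{(h)}(z)=1$.

Let $\nu_b^{(0)}$ be the point mass at $b$. To sample $\nu_b^{(l)}$, draw an input from $\psi_b$ and encode it as $y\in\{0,1\}^N$. Then draw the blocks independently, block $i$ from $\nu_{y_i}^{(l-1)}$. Set $\nu_b=\nu_b^{(h)}$.

*Moments.* We claim that $\nu_0^{(l)}$ and $\nu_1^{(l)}$ agree in degree less than $D_0^l$. This is clear for $l=0$. Factor a monomial of degree less than $D_0^l$ over the blocks. The conditional mean of the $i$-th factor is affine in $y_i$. By induction, it is constant unless this factor has degree at least $D_0^{l-1}$, which happens for fewer than $D_0$ blocks. The conditional mean of the monomial thus has degree less than $D_0$ in $y$, and the claim follows. We take $D=D_0^h\ge cs^{1-\eta_0}$.

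*Errors.* Let $e_b^{(l)}=\nu_b^{(l)}(g^{(l)}\ne b)$, so that $e_b^{(0)}=0$.

If $g(y)=0$, the composed formula can accept only if both copies of some false literal are wrongly evaluated. Hence
$$e_0^{(l)}\le e+2N_0\big(e_0^{(l-1)}\big)^2,$$
which gives $e_0^{(l)}\le2e$ for $N_0\ge16$.

If $g(y)=1$, fix a satisfied term. The composed formula accepts unless one of the at most $w$ blocks of this term is wrongly evaluated. Hence $e_1^{(l)}\le e+w\,e_1^{(l-1)}$.

As $w$ and $h$ are constants, both errors at depth $h$ are $O(N^{-2})$. □
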